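# The Gap Between Minimal and Reliable Minimal Concept Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner identifies an indexed family minimally if, on positive data for any language that has a minimal concept in the family, it converges to such a concept. It is reliable if it diverges on all other languages. Jain showed that some indexed family can be identified minimally but not reliably. We determine which families behave in this way, by characterizing both criteria for learners that need not be computable. For automatic families of regular languages over two letters, both criteria are $\Pi^1_1$-complete, and reliability remains $\Pi^1_1$-hard when a computable minimal learner is supplied. Over one letter, reliability is decidable. We also show that an indexed family with a reliable minimal learner has one computable in any high set, while a family with a minimal learner has a hyperarithmetical one. Both bounds are optimal.

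## 1 Introduction

In Gold's model of learning [Gol67], a learner reads an enumeration of an unknown language and makes a conjecture after each datum. It is successful if its conjectures settle on a correct one. This criterion is called **TxtEx**-identification. For indexed families of uniformly recursive languages, Angluin [Ang80] characterized it by means of finite tell-tale sets. For automatic families, in which a single finite automaton decides membership in all the languages, her condition is decidable (see [JLS12]).

Mukouchi [Muk94] dropped the assumption that the unknown language $L$ belongs to the family. His learner has to converge to a *minimal concept* of $L$, a member of the family that is minimal among those containing $L$, whenever there is one. Following Minicozzi [Min76], he called the learner *reliable* if it diverges whenever there is none. He asked whether every minimally identifiable family can be identified reliably.

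Jain [Jai98] answered this negatively with a family that defeats each machine on some recursive text. His theorem does not say which families separate the two criteria, whether they can be recognized, or how much of the difficulty is computational. We answer these questions.

Our main result (Theorem 1) turns any recursive tree into an automatic family over two letters, together with a machine that identifies it minimally. If the tree has no infinite path, some machine identifies the family reliably. If the tree has one, no learner does, even with noncomputable power, randomness and negative data. One consequence is a separating family for which a machine is correct and reliable on every hyperarithmetical language.

We then characterize both criteria (Theorems 2 and 3). For arbitrary learners, a minimally identifiable family can be identified reliably exactly when every language with a minimal concept is an increasing union of finite languages with minimal concepts. The quantifier over all languages cannot be replaced by an arithmetical condition. Indeed, the set of automatic families over two letters that witness Jain's theorem is complete for differences of $\Pi^1_1$ sets (Corollary 2). Over one letter, reliable minimal identifiability is decidable (Corollary 3).

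Finally, the criteria differ in the oracles they need (Theorem 4). For reliable minimal identification of indexed families, an oracle gives the full power of arbitrary learners iff it is high. For minimal identification, it does so iff it computes every hyperarithmetical set.

Several earlier works are related. Kobayashi and Yokomori [KY95] characterize the identification of upper-best approximations. Høgsgaard and Pabbaraju [HP26] study minimal identification from random samples. For targets contained in a concept, their sufficient condition amounts to the existence of what we call a certificate. Beros [Ber14] shows that **TxtEx**-identifiability of uniformly r.e. families is $\Sigma^0_4$-complete. Results on $\Pi^1_1$-completeness and on noncomputable learners are known for classification [Ste01] and for learning equivalence relations [RSS24]. The latter paper also obtains a hyperarithmetical bound on learners.

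We borrow four techniques. Descending chains of tails, which prevent a concept from being minimal, come from [Jai98]. Coding trees by configuration graphs is standard for automatic structures [KL10]. Locking sequences are applied to reliability as in [OSW86]. The proof of Theorem 3 follows the pattern of separation and covering theorems in descriptive set theory [Lou80, Sol94].

## 2 Preliminaries

$N$ is the set of natural numbers, and $\subset$ is proper inclusion. A *language* is a nonempty subset of $N$. Tuples and finite sets are identified with their code numbers. Words over a finite alphabet are identified with numbers in length-lexicographic order.

A *text* for $L$ is an infinite sequence $T$ whose set of entries, $\text{content}(T)$, equals $L$. Its first $n$ entries form $T[n]$. The letters $\sigma,\tau$ denote finite sequences, and $\sigma\diamond\tau$ is their concatenation.

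A *learner* is any function $\mathbf M$ from finite sequences to $N$. A *machine* is a recursive learner, and an *$X$-machine* is a learner recursive in $X$. A learner *converges* on $T$ to $i$ if $\mathbf M(T[n])=i$ for almost all $n$. If there is no such $i$, it *diverges*. A set $X$ is *high* if $\emptyset''\le_T X'$.

An *indexed family* is a sequence $\mathcal L=L_0,L_1,\ldots$ of languages, called *concepts*, such that "$x\in L_i$" is decidable.

**Definition 1** [Muk94] For a language $L$, let
$$\mathrm{Min}(L)=\{i \mid L\subseteq L_i \text{ and no } k \text{ satisfies } L\subseteq L_k\subset L_i\}.$$
The concepts with these indices are the *minimal concepts* of $L$. We write $\mathcal D$ for the class of languages $L$ with $\mathrm{Min}(L)\ne\emptyset$.

The relation "$i\in\mathrm{Min}(L)$" is arithmetical. Moreover,
$$i\in\mathrm{Min}(F)\ \text{ and }\ F\subseteq L\subseteq L_i\quad\text{imply}\quad i\in\mathrm{Min}(L).\tag{$*$}$$

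**Definition 2** [Muk94] A learner *succeeds* on $L\in\mathcal D$ if, on each text for $L$, it converges to an element of $\mathrm{Min}(L)$. It *succeeds* on $L\notin\mathcal D$ if it diverges on each text for $L$. It *minimally identifies* $\mathcal L$ if it succeeds on all $L\in\mathcal D$. It *reliably minimally identifies* $\mathcal L$ if it succeeds on all languages.

The *convolution* $\mathrm{conv}(x_1,\ldots,x_k)$ writes words on parallel tracks, padding the shorter ones. A relation is *automatic* if the convolutions of its tuples form a regular set. Automatic relations are effectively closed under first-order definitions [KN95].

**Definition 3** [JLS12] An *automatic family* over $\Sigma$ consists of languages $L_i\subseteq\Sigma^*$, named by the words $i$ of an infinite regular set, such that "$x\in L_i$" is automatic. Listing the names in order makes it an indexed family.

**Proposition 1** [BB75] *If $\mathbf M$ converges on every text for $L$, then there is a nonempty $\sigma$ over $L$ such that $\mathbf M(\sigma\diamond\tau)=\mathbf M(\sigma)$ for all $\tau$ over $L$.*

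Such a $\sigma$ is a *locking sequence* for $L$. Its extensions over $L$ are locking sequences too.

A *tree* is a nonempty set of finite sequences of numbers that is closed under initial segments. We use the following standard facts; see [Sac90, Mos09], and also [JM69] for (2).

**Proposition 2**

*(1) For each $\Pi^1_1$ set $Q$, one can compute from $n$ a decision procedure for a tree that has no infinite path iff $n\in Q$. Some recursive tree has infinite paths but no hyperarithmetical one.*

*(2) For each recursive ordinal $\alpha$, some recursive tree has exactly one infinite path, and this path is Turing equivalent to $\emptyset^{(\alpha)}$. The hyperarithmetical sets are those recursive in some $\emptyset^{(\alpha)}$, and they are exactly the $\Delta^1_1$ sets.*

*(3) Disjoint $\Sigma^1_1$ sets of numbers are separated by a hyperarithmetical set. Every $\Pi^1_1$ relation $\Psi(L,n)$ has a $\Pi^1_1$ subrelation that holds of exactly one $n$ whenever $\Psi$ holds of some $n$.*

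*(4) The hyperarithmetical sets can be listed as $(H_e)_{e\in I}$ so that $I$ and the relations "$e\in I\wedge x\in H_e$" and "$e\in I\wedge x\notin H_e$" are $\Pi^1_1$. Existential quantification over hyperarithmetical sets preserves $\Pi^1_1$.*

The next proposition is a local version of the finite thickness argument of [Ang80].

**Proposition 3** *Suppose an indexed family comes with a recursive set of numbers, called tags, such that for each tag $t$ the set $J(t)=\{i\mid t\in L_i\}$ is finite and can be computed from $t$. Then some machine $\mathbf M_{\rm tag}$ succeeds on every language that contains a tag. Each such language has a nonempty finite subset with the same minimal concepts.*

Proof. Let $T$ be a text for $L$, and let $t$ be its first tag. Once $t$ has appeared, put
$$J_n=\{j\in J(t)\mid \text{content}(T[n])\subseteq L_j\}.$$
If $J_n$ is empty, output $n$. Otherwise output the least $j\in J_n$ for which no $k\in J_n$ has $L_k\cap[0,n]\subset L_j\cap[0,n]$.

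For large $n$ we have $J_n=\{j\mid L\subseteq L_j\}$, and the inclusions among these finitely many truncated concepts are the true inclusions. So the machine converges to the least element of $\mathrm{Min}(L)$ if some concept contains $L$, and diverges otherwise. Also $\mathrm{Min}(\text{content}(T[n]))=\mathrm{Min}(L)$ for large $n$. ■

## 3 Main Result

A *randomized informant learner* is a family $(\mathbf M_\omega)_{\omega\in\Omega}$ of functions from binary strings to $N$, where $\Omega$ is a probability space and each value is measurable in $\omega$. It reads the initial segments of the characteristic function of a language. No computability is assumed.

**Theorem 1** *From a decision procedure for a tree $S$, one can compute an automatic family $\mathcal L_S$ over $\{0,1\}$ and machines $\mathbf M_0,\mathbf M_1$ with the following properties.*

*(1) $\mathbf M_1$ minimally identifies $\mathcal L_S$.*

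*(2) $\mathbf M_0$ succeeds on every language that computes no infinite path through $S$. In particular, if $S$ has no infinite path, then $\mathbf M_0$ reliably minimally identifies $\mathcal L_S$.*

*(3) If $S$ has an infinite path, then no learner reliably minimally identifies $\mathcal L_S$. In fact, there are no randomized informant learner and threshold $\theta$ such that $\mathcal D$ is the class of languages on which the learner converges with probability greater than $\theta$.*

Proof. We first give a general way to prescribe minimal concepts. A *goal system* consists of:

- a regular set $A$ of *data* and a nonempty regular set of *goals*;
- for each goal $g$, a *range* $U_g\subseteq A$;
- for each goal $g$, *clauses* $R_{g,c}\subseteq A$, where $c$ runs through a nonempty set $C_g$ of words.

The relations "$x\in U_g$", "$c\in C_g$" and "$x\in R_{g,c}$" must be automatic. A language *fulfils* $g$ if it is contained in $U_g$ and meets every clause of $g$.

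**Claim 1** *From a goal system one can compute an automatic family over $\{0,1\}$, with tags as in Proposition 3, that has the following property. After identifying data with their binary codes and goals with certain indices, $\mathrm{Min}(L)$ is the set of goals fulfilled by $L$, for every language $L$ without tags.*

Proof. The tags are the words $t_{g,k}=\mathrm{conv}(g,1^{k+1})$, written in an alphabet disjoint from that of $A$. The concepts are
$$K_g=U_g\cup\{t_{g,k}\mid k\ge0\},$$
$$K_{g,c,m}=(U_g\setminus R_{g,c})\cup\{t_{g,k}\mid k>m\}\qquad(c\in C_g,\ m\ge|c|).$$
Name them $\mathrm{conv}(g,\varepsilon,\varepsilon)$ and $\mathrm{conv}(g,c,1^{m+1})$, and identify $g$ with the index of $K_g$. Membership is first-order definable from automatic relations, so it is automatic. It stays so when all letters, in names and words alike, are replaced by binary blocks of one fixed length.

The tag $t_{g,k}$ lies exactly in $K_g$ and in the $K_{g,c,m}$ with $|c|\le m<k$. Thus Proposition 3 applies.

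Suppose $L$ has no tag. If $L\subseteq K_{g,c,m}$, then $L\subseteq K_{g,c,m+1}\subset K_{g,c,m}$. So only the concepts $K_g$ can be minimal for $L$. Each concept contains tags of exactly one goal, so the concepts properly contained in $K_g$ are exactly the $K_{g,c,m}$. Hence $K_g$ is minimal for $L$ iff $L\subseteq U_g$ and $L\not\subseteq U_g\setminus R_{g,c}$ for all $c\in C_g$. This says that $L$ fulfils $g$. □

**Claim 2** *From a decision procedure for $S$ one can compute an infinite regular set $V$, an automatic edge relation $\to$ on $V$, and a root $r\in V$ such that:*

*(1) $v\to w$ implies $|v|<|w|$;*

*(2) the infinite paths from $r$ correspond bijectively to the infinite paths through $S$, and the vertex set of each is Turing equivalent to the corresponding path through $S$.*

Proof. Code $\tau=(n_1,\ldots,n_k)$ by $w_\tau=0^{n_1}1\cdots0^{n_k}1$. Take a deterministic one-tape Turing machine that halts on each $w_\tau$, accepts iff $\tau\in S$, and restores its input before accepting. Write configurations as words, so that the initial and accepting configurations for $\tau$ are $\mathsf s w_\tau$ and $\mathsf a w_\tau$.

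Let $c\vdash c'$ hold if $c'$ follows from $c$ by one step of the machine, or if $c=\mathsf a w$ and $c'=\mathsf s w0^n1$ for some $w$ and $n$. This relation is automatic.

Let $V$ consist of the words $c\#^k$, where $c$ is a configuration and $\#$ is a new letter. Put $c\#^k\to c'\#^{k'}$ if $c\vdash c'$ and $k'$ is least with $|c'\#^{k'}|>|c\#^k|$. Let $r=\mathsf s$. The edge relation is automatic, and (1) holds.

A path from $r$ runs the machine on a sequence, beginning with the empty one. The path ends if the machine rejects. If the machine accepts, the path chooses a one-element extension of the sequence and repeats the process. Since the machine always halts, an infinite path makes infinitely many choices, and they form a path through $S$. Conversely, every path through $S$ determines exactly one infinite path from $r$. By (1), the vertex set and the sequence of choices compute each other. □

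From now on we identify an infinite path from $r$ with its vertex set. Let $A$ consist of two signed copies $v^+,v^-$ of each $v\in V$, together with the words $b_n=b^{n+1}$ for a new letter $b$. The *path clauses* are
$$\{r^+\}\qquad\text{and}\qquad\{v^-\}\cup\{w^+\mid v\to w\}\quad(v\in V).$$
We use the following goals.

- For $v\in V$, the goal $d_v$ has range $A$ and clauses $\{v^+\}$ and $\{v^-\}$.
- The goal $p$ has range $A$. Its clauses are the path clauses and the sets $\{b_k\mid k\ge n\}$ for $n\in N$.

With vertices and unary numerals as names, this is a goal system. Let $\mathcal L_S$ be the family given by Claim 1.

Call a set *plain* if it is contained in $A$ and does not contain both copies of any vertex. A set is plain iff all its finite subsets are. For $Z\subseteq V$ and $Y\subseteq N$, define the plain language
$$\Lambda(Z,Y)=\{v^+\mid v\in Z\}\cup\{v^-\mid v\in V\setminus Z\}\cup\{b_n\mid n\in Y\}.$$

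**Claim 3** *(1) A plain language fulfils no $d_v$.*

*(2) If a plain language $L$ meets all path clauses, then it computes an infinite path $P$ from $r$ with $v^+\in L$ for all $v\in P$.*

*(3) If $P$ is an infinite path from $r$, then $\Lambda(P,Y)$ meets all path clauses.*

Proof. Parts (1) and (3) follow from the definitions. For (2), we have $r^+\in L$. If $v^+\in L$, then $v^-\notin L$, so there is a $w$ with $v\to w$ and $w^+\in L$. Searching repeatedly for the first such $w$ produces $P$. □

We state the next claim in the generality needed later.

**Claim 4** *Consider the family of any goal system with data $A$ that includes all the goals $d_v$. There is a machine $\mathbf M_0$ that succeeds on every language that is not plain, and diverges on every text for a plain language.*

Proof. Define $\mathbf M_0(\sigma)$ as follows.

1. If $\sigma$ contains a tag, output $\mathbf M_{\rm tag}(\sigma)$.
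2. Otherwise, if $\text{content}(\sigma)\subseteq A$ and $\sigma$ contains both copies of some vertex, output $d_v$ for the first $v$ whose two copies have both appeared.
3. Otherwise, output $|\sigma|$.

Languages with a tag are handled by Proposition 3. A language without tags that is not contained in $A$ lies in no concept, and step 3 makes $\mathbf M_0$ diverge on it. On a subset of $A$ that is not plain, $\mathbf M_0$ converges to a goal $d_v$ that the language fulfils. On a plain language, step 3 always applies. □

**Claim 5** *Parts (1) and (2) of the theorem hold.*

Proof. Let $\mathbf M_1(\sigma)=p$ if $\text{content}(\sigma)$ is plain, and let $\mathbf M_1(\sigma)=\mathbf M_0(\sigma)$ otherwise. Both machines succeed on all languages that are not plain.

If $L$ is plain and $L\in\mathcal D$, then $\mathrm{Min}(L)=\{p\}$ by Claims 1 and 3. So $\mathbf M_1$ succeeds on $L$, which proves (1). By Claims 2 and 3, such an $L$ also computes an infinite path through $S$. Hence a plain language that computes no such path lies outside $\mathcal D$, and $\mathbf M_0$ correctly diverges on it. □

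**Claim 6** *Part (3) of the theorem holds.*

Proof. Let $P$ be an infinite path from $r$. By Claims 1 and 3, $\Lambda(P,Y)\in\mathcal D$ iff $Y$ is infinite.

Fix a randomized informant learner. For $s\le t$, let $\pi_{s,t}(Y)$ be the probability that its outputs on $\Lambda(P,Y)$ agree at all steps from $s$ to $t$. This number depends on only finitely many bits of $Y$. The probability of convergence is $\pi(Y)=\sup_s\inf_{t\ge s}\pi_{s,t}(Y)$. Therefore
$$\{Y\mid\pi(Y)>\theta\}=\bigcup_{s\geq 0,\ k\ge1}\ \bigcap_{t\ge s}\{Y\mid\pi_{s,t}(Y)\ge\theta+1/k\}$$
is an $F_\sigma$ subset of Cantor space.

The class of infinite sets is not $F_\sigma$. If it were, it and its complement would be disjoint dense $G_\delta$ sets, contrary to Baire's theorem. This proves the second assertion of (3).

The characteristic function of a language can be turned step by step into a text for it. A reliable minimal learner would thus give an informant learner that converges with probability $1$ on $\mathcal D$ and with probability $0$ elsewhere. This has just been ruled out. □

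Claims 5 and 6 complete the proof. ■

Applying the theorem to a tree that has infinite paths but no hyperarithmetical one gives the following.

**Corollary 1** *There is an automatic family such that one machine minimally identifies it, another machine succeeds on every hyperarithmetical language, and no learner reliably minimally identifies it.*

## 4 Characterizations

Throughout this section, $\mathcal L$ is an arbitrary indexed family.

**Definition 4** A *certificate* is a pair $(F,i)$ where $F$ is a finite language and $i\in\mathrm{Min}(F)$. It *certifies* $L$ if $F\subseteq L\subseteq L_i$.

**Theorem 2** *(1) Some $X$-machine reliably minimally identifies $\mathcal L$ iff there is a $\Sigma^0_2(X)$ set of certificates such that each $L\in\mathcal D$ is certified by one of them.*

*(2) Some learner reliably minimally identifies $\mathcal L$ iff each $L\in\mathcal D$ is certified by some certificate. In that case an $X$-machine does so for every high $X$. If $\mathcal L$ is also automatic, a machine does so.*

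*(3) Suppose some learner minimally identifies $\mathcal L$. Then some learner does so reliably iff, for each $L\in\mathcal D$, every finite subset of $L$ is contained in a finite $F\subseteq L$ with $F\in\mathcal D$.*

Proof. (1) Let $\mathbf M$ be an $X$-machine that reliably minimally identifies $\mathcal L$. Let $\Gamma$ consist of the pairs $(F,i)$ for which some nonempty $\sigma$ with content $F$ satisfies $\mathbf M(\sigma\diamond\tau)=i$ for all $\tau$ over $F$. This set is $\Sigma^0_2(X)$.

If $(F,i)\in\Gamma$, then $\mathbf M$ converges to $i$ on a text for $F$. Reliability gives $i\in\mathrm{Min}(F)$, so $(F,i)$ is a certificate. If $L\in\mathcal D$ and $\sigma$ is a locking sequence for $L$, then $(\text{content}(\sigma),\mathbf M(\sigma))$ belongs to $\Gamma$ and certifies $L$.

Conversely, let $\Gamma=\{(F,i)\mid\exists s\,\forall t\ \Phi(F,i,s,t)\}$ be a set of certificates as described, with $\Phi$ recursive in $X$. Call $(F,i,s)$ *active* at $\sigma$ if its code is at most $|\sigma|$, $F\subseteq\text{content}(\sigma)\subseteq L_i$, and $\Phi(F,i,s,t)$ holds for all $t\le|\sigma|$.

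Let $\mathbf M$ output $0$ on the empty sequence. If the same triple $(F,i,s)$ is the least active one at both $\sigma$ and $\sigma\diamond(x)$, put $\mathbf M(\sigma\diamond(x))=i$. In all other cases put $\mathbf M(\sigma\diamond(x))=\mathbf M(\sigma)+1$.

Along a text for $L$, a triple is active from some point on if $F\subseteq L\subseteq L_i$ and $\forall t\,\Phi(F,i,s,t)$. Otherwise it is inactive from some point on. If $L\in\mathcal D$, there is a triple of the first kind. Then $\mathbf M$ converges to the index $i$ of the least one, and $i\in\mathrm{Min}(L)$ by $(*)$. If $L\notin\mathcal D$, then by $(*)$ there is no triple of the first kind. So $\mathbf M$ increments its output infinitely often and diverges.

(2) Every learner is an $X$-machine for some $X$, so necessity follows from (1). For sufficiency, note that $i\in\mathrm{Min}(F)$ iff $F\subseteq L_i$ and
$$\forall k\ [\,F\not\subseteq L_k\ \vee\ L_k\not\subseteq L_i\ \vee\ L_i\subseteq L_k\,].$$
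Thus the set of all certificates is $\Pi^0_2$, and hence $\Sigma^0_2(X)$ for every high $X$. For an automatic family, inclusion between concepts is decidable, so this set is $\Pi^0_1$. Now apply (1).

(3) If $(F,i)$ certifies $L$, then $F\cup E\in\mathcal D$ for each finite $E\subseteq L$, by $(*)$. With (2), this gives necessity.

Conversely, assume the condition. Let $\mathbf M$ minimally identify $\mathcal L$, and let $L\in\mathcal D$. Extend a locking sequence for $L$ to a sequence $\sigma$ over $L$ whose content $F$ lies in $\mathcal D$. Then $\mathbf M$ converges to $\mathbf M(\sigma)$ both on a text for $F$ and on a text for $L$. Hence $(F,\mathbf M(\sigma))$ is a certificate that certifies $L$, and (2) applies. ■

Without reliability, the characterization uses a tell-tale condition on classes of languages.

**Definition 5** Let $F$ be a finite set, $\mathcal F$ a set of finite sets, and $j\in N$. The triple $(F,\mathcal F,j)$ *covers* $L$ if $F\subseteq L$ and all finite subsets of $L$ belong to $\mathcal F$. It is *safe* if $j\in\mathrm{Min}(L)$ for every $L\in\mathcal D$ that it covers. For a class $\mathcal S$ of languages, $\mathrm{fin}(\mathcal S)$ is the set of finite sets contained in some member of $\mathcal S$.

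**Theorem 3** *The following are equivalent.*

*(a) Some learner minimally identifies $\mathcal L$.*

*(b) For every $i$ and every nonempty class $\mathcal S$ of languages that have $L_i$ as a minimal concept, there are $F\in\mathrm{fin}(\mathcal S)$ and $j$ such that $(F,\mathrm{fin}(\mathcal S),j)$ is safe.*

*(c) Some hyperarithmetical learner minimally identifies $\mathcal L$.*

Proof. Clearly (c) implies (a).

**Claim 7** *(a) implies (b).*

Proof. Let $\mathbf M$ minimally identify $\mathcal L$, and fix $i$ and $\mathcal S$. Call $\sigma$ *admissible* if $\text{content}(\sigma)\in\mathrm{fin}(\mathcal S)$.

Suppose every admissible sequence has an admissible extension on which $\mathbf M$ gives a different output. Starting with the empty $\sigma_0$, obtain $\sigma_{k+1}$ from $\sigma_k$ in two steps. First take such an extension, whose content lies in some $L\in\mathcal S$. Then, if $L_k\subset L_i$, append an element of $L\setminus L_k$; one exists because $i\in\mathrm{Min}(L)$.

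All the $\sigma_k$ are admissible. Their union is a text for a language $L'\subseteq L_i$ that is contained in no $L_k\subset L_i$. So $L'\in\mathcal D$, yet $\mathbf M$ diverges on this text, a contradiction.

Hence there is an admissible $\sigma$ such that $\mathbf M$ outputs $j=\mathbf M(\sigma)$ on all its admissible extensions. Let $F=\text{content}(\sigma)$. A language covered by $(F,\mathrm{fin}(\mathcal S),j)$ has a text that begins with $\sigma$ and has only admissible initial segments. On this text $\mathbf M$ converges to $j$. So the triple is safe. □

For the remaining implication we need a standard boundedness principle.

**Claim 8** *Let $\mathcal B$ be a $\Sigma^1_1$ class of languages, and let $Q\subseteq N$ and $\Psi(L,n)$ be $\Pi^1_1$. Suppose each $L\in\mathcal B$ satisfies $\Psi(L,n)$ for some $n\in Q$. Then $Q$ has a hyperarithmetical subset with the same property.*

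Proof. By Proposition 2(3), choose a $\Pi^1_1$ subrelation $\Psi^*$ of "$n\in Q\wedge\Psi(L,n)$" that selects exactly one $n$ for each $L\in\mathcal B$. The set of numbers selected is
$$\{n\mid\exists L\in\mathcal B\ \ \forall m\ne n\ \ \neg\Psi^*(L,m)\}.$$
It is a $\Sigma^1_1$ subset of $Q$. Separate it from $N\setminus Q$ by a hyperarithmetical set. □

Let $Q$ be the set of codes $(F,e,j)$ such that $e\in I$ and $(F,H_e,j)$ is safe. By Proposition 2(4), $Q$ is $\Pi^1_1$. So is the relation "$e\in I$ and $(F,H_e,j)$ covers $L$".

**Claim 9** *If (b) holds, then every $L\in\mathcal D$ is covered by a triple with a code in $Q$.*

Proof. Suppose not. Then for some $i$, the class $\mathcal S$ of languages $L$ with $i\in\mathrm{Min}(L)$ that are not so covered is nonempty. This class is $\Sigma^1_1$, and hence so is $\mathrm{fin}(\mathcal S)$. Take $F$ and $j$ as in (b).

The class $\mathcal B=\{L\in\mathcal D\mid F\subseteq L,\ j\notin\mathrm{Min}(L)\}$ is arithmetical. By safety, each of its members has a finite subset in the $\Pi^1_1$ complement of $\mathrm{fin}(\mathcal S)$. Claim 8 gives a hyperarithmetical set $\mathcal E$, disjoint from $\mathrm{fin}(\mathcal S)$, that contains a finite subset of each member of $\mathcal B$.

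Let $H_e$ be the complement of $\mathcal E$. Then $(F,H_e,j)$ covers no member of $\mathcal B$, so it is safe. Since $\mathrm{fin}(\mathcal S)\subseteq H_e$, it covers every member of $\mathcal S$ that contains $F$. Such a member exists because $F\in\mathrm{fin}(\mathcal S)$. This contradicts the definition of $\mathcal S$. □

Now assume (b). By Claims 8 and 9, there is a hyperarithmetical $Q'\subseteq Q$ whose triples cover all of $\mathcal D$. On input $\sigma$, look for the least code $(F,e,j)\le|\sigma|$ in $Q'$ such that $F\subseteq\text{content}(\sigma)$ and all subsets of $\text{content}(\sigma)$ lie in $H_e$. Output its $j$, or $0$ if there is no such code. This learner is $\Delta^1_1$ by Proposition 2(4).

On a text for $L\in\mathcal D$, each triple that covers $L$ eventually always passes the test, and each other triple eventually always fails it. So the learner converges to the index $j$ of the least covering triple. By safety, $j\in\mathrm{Min}(L)$. This proves (c). ■

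In the next two corollaries, a family is given by its automata. They hold whether identification is by machines or by arbitrary learners.

**Corollary 2** *For automatic families over $\{0,1\}$:*

*(1) minimal identifiability and reliable minimal identifiability are both $\Pi^1_1$-complete;*

*(2) the set of families that have the first property but not the second is many-one complete for differences of two $\Pi^1_1$ sets.*

Proof. (1) That a given learner meets either criterion is an arithmetical condition quantified over all texts. For machines, this gives the upper bounds directly. For arbitrary learners, use Theorems 2 and 3 and Proposition 2(4). Hardness of the reliable criterion follows from Theorem 1 and Proposition 2(1).

For hardness of the other criterion, extend the goal system of Theorem 1 by goals $h_n$, for $n\in N$. The range of $h_n$ is $A\setminus\{b_k\mid k>n\}$, and its clauses are the path clauses. Call the resulting family $\mathcal L_S^h$.

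If $S$ has no infinite path, then no plain language is in $\mathcal D$. So the machine of Claim 4 identifies $\mathcal L_S^h$ reliably.

Suppose instead that $P$ is an infinite path from $r$. For infinite $Y$, the language $\Lambda(P,Y)$ fulfils only $p$. For finite $Y$, it fulfils some $h_n$ but not $p$. A minimal learner would have a locking sequence for $\Lambda(P,N)$ with output $p$. The content of this sequence lies in $\Lambda(P,Y)$ for some finite $Y$. The learner would then converge wrongly to $p$ on a text for $\Lambda(P,Y)$. So no learner minimally identifies $\mathcal L_S^h$.

(2) The upper bound follows from (1). Given trees $S$ and $S'$, prefix all words of $\mathcal L_S^h$ by $0$ and all words of $\mathcal L_{S'}$ by $1$, and take the union of the two families.

The union meets either criterion iff both parts do. To combine learners, follow the part indicated by the first datum, and output $|\sigma|$ once a datum without that prefix appears. To restrict a learner to one part, replace outputs from the other part by $|\sigma|$.

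Hence the union is identifiable minimally but not reliably iff $S$ has no infinite path and $S'$ has one. Now apply Proposition 2(1). ■

**Corollary 3** *For automatic families over $\{0\}$, reliable minimal identifiability is decidable. It is still strictly stronger than minimal identifiability.*

Proof. Represent a name by a tuple of finite subsets of $N$. Then "$0^n\in L_i$" is effectively definable in the monadic second-order theory of $(N,<)$. So the condition of Theorem 2(2) is a sentence of that theory, which is decidable by Büchi's theorem [Büc62].

For the separation we use a simplified component of Jain's family. The concepts are $0^*$ and
$$\{0^{2k}\mid k<n\}\cup\{0^{2k+1}\mid k>m\}\qquad(m\ge n),$$
named by $\varepsilon$ and $\mathrm{conv}(0^{2n},0^{2m+1})$. This family is automatic, and the words of odd length are tags.

As in Claim 1, a language without tags is in $\mathcal D$ iff it is infinite, and then its minimal concept is $0^*$. A machine can conjecture $0^*$ until it sees a tag and follow $\mathbf M_{\rm tag}$ afterwards. This identifies the family minimally. Theorem 2(3), applied to $(00)^*$, shows that no learner does so reliably. ■

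## 5 Oracles

The oracle bounds of Theorems 2 and 3 cannot be lowered.

**Theorem 4** *(1) There is an indexed family that a machine minimally identifies, and that some $X$-machine reliably minimally identifies iff $X$ is high.*

*(2) For each recursive ordinal $\alpha$, there is an automatic family over $\{0,1\}$ that some $X$-machine minimally identifies iff $\emptyset^{(\alpha)}\le_T X$.*

Proof. (1) Let $W_x$ be the $x$-th r.e. set, and let $W_{x,s}$ be the finite part enumerated within $s$ steps. Fix distinct, recursively coded numbers $a_x$, $u_{x,s}$ and $t_{x,k}$. The concepts are
$$K_x=\{a_x\}\cup\{t_{x,k}\mid k\ge0\},$$
$$K_{x,n,m}=\{a_x\}\cup\{t_{x,k}\mid k>n+m\}\cup\{u_{x,s}\mid s\ge n,\ W_{x,s+1}\ne W_{x,s}\}.$$
The numbers $t_{x,k}$ are tags in the sense of Proposition 3.

No $K_{x,n,m}$ is minimal for a language without tags, since $m$ can be increased. The only language without tags contained in $K_x$ is $\{a_x\}$. The concept $K_x$ is minimal for it iff no $K_{x,n,m}$ is contained in $K_x$, that is, iff $W_x$ is infinite. So the members of $\mathcal D$ without tags are the sets $\{a_x\}$ with $W_x$ infinite.

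A machine identifies the family minimally by conjecturing $K_x$ when the first datum is $a_x$, and switching to $\mathbf M_{\rm tag}$ when a tag appears. Every member of $\mathcal D$ is finite or contains a tag. By Proposition 3, it is therefore certified by some certificate. By Theorem 2(2), every high oracle suffices for reliable identification.

Conversely, suppose an $X$-machine identifies the family reliably. Then $W_x$ is infinite iff this machine converges on $a_x,a_x,\ldots$. So the $\Pi^0_2$-complete set $\{x\mid W_x\text{ is infinite}\}$ is also $\Sigma^0_2(X)$. It is therefore recursive in $X'$, and $X$ is high.

(2) Take a tree $S$ as in Proposition 2(2). The graph of Claim 2 then has exactly one infinite path $P$ from $r$, and $P\equiv_T\emptyset^{(\alpha)}$.

Extend the goal system of Theorem 1 by goals $q_n$, for $n\in N$. The range of $q_n$ is $A\setminus\{v^+\mid |v|>n\}$, and its clauses are $\{v^+,v^-\}$ for $v\in V$. Consider the family given by Claim 1.

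**Claim 10** *Some $P$-machine minimally identifies this family.*

Proof. If $\text{content}(\sigma)$ is not plain, output $\mathbf M_0(\sigma)$, with $\mathbf M_0$ as in Claim 4. If it is plain and contains no $v^-$ with $v\in P$, output $p$. Otherwise output $q_n$, where $n$ is the greatest length of a $v$ with $v^+\in\text{content}(\sigma)$, or $0$ if there is none.

Only plain languages $L\in\mathcal D$ need to be checked. Suppose $L$ contains no $v^-$ with $v\in P$. If $L$ fulfilled some $q_n$, it would contain $v^+$ for all $v\in P$, which the range of $q_n$ forbids. So $L$ fulfils $p$, and the machine is correct.

Now suppose $v^-\in L$ for some $v\in P$. By Claim 3(2) and the uniqueness of $P$, the language $L$ does not fulfil $p$. Hence it fulfils some $q_n$, and the machine converges to the least such goal. □

**Claim 11** *If an $X$-machine $\mathbf M$ minimally identifies this family, then $P\le_T X$.*

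Proof. Let $v_0,v_1,\ldots$ list $V$ in order. For $Z\subseteq V$, let $T_Z$ be the text for $\Lambda(Z,N)$ that lists $b_0$, the appropriate copy of $v_0$, then $b_1$, the appropriate copy of $v_1$, and so on. Each $T_Z[n]$ is computable from finitely many bits of $Z$.

Since $\Lambda(P,N)$ fulfils only $p$, there is an $s$ with $\mathbf M(T_P[n])=p$ for all $n\ge s$. Let $\mathcal Z$ be the class of all $Z\subseteq V$ such that:

(i) for each $n$, the members of $Z$ of length at most $n$, taken in order of length, form a possibly empty path from $r$;

(ii) $\mathbf M(T_Z[n])=p$ for all $n\ge s$.

This is a $\Pi^0_1(X)$ class in Cantor space, and it contains $P$.

If $Z$ is finite, then $\Lambda(Z,N)$ fulfils some $q_n$ but not $p$. So $\mathbf M$ does not converge to $p$ on $T_Z$, and (ii) fails. If $Z$ is infinite and satisfies (i), then it is an infinite path from $r$, so $Z=P$.

Thus $\mathcal Z=\{P\}$. By compactness, the only member of a $\Pi^0_1(X)$ class in Cantor space is recursive in $X$. □

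Part (2) follows from Claims 10 and 11. ■
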